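# On the exact complexity assumptions for quantum speed-ups over classical learners with advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the assumptions that are necessary and sufficient for a quantum speed-up in learning from classical data, when classical learners may use polynomial advice. For classically computable concepts, two conditions are clearly necessary. Classical circuits must be unable to decide $\mathsf{PromiseBQP}$ in the worst case, and they must be unable to learn the surrounding family of concepts. We prove that these conditions, holding at the same input lengths, are also sufficient. The smaller of the two complexities gives the size of the largest speed-up, up to polynomial factors and a polynomial change of length. No cryptographic or average-case assumption is used.

The result holds inside every family with a mild closure property, including DNF formulas, decision trees and, under the uniform distribution, juntas. We also obtain exact conditions for arbitrary concepts in the distribution-free model, for worst-case learning, and for uniform quantum examples to outperform learners with advice that receive classical examples.

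## 1 Introduction

A training set is a form of advice, and it can make a hard function easy to predict [2]. A computational quantum advantage therefore does not automatically give a learning advantage. Pérez-Guijarro [1] showed that the training distribution can carry any polynomial advice string, and studied which assumptions a learning speed-up requires. For worst-case learning, $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$ was shown to be sufficient and its promise version necessary. For average-case learning, the condition in [1] is a separation between two classes that are themselves defined through training sets. This leaves open which familiar conjectures produce a speed-up.

The known separations fall mainly into two groups. Those in the first rely on number theory, such as factoring or the discrete logarithm [3–6]. Those in the second rely on the general hardness of quantum computation [5, 7–9], but their concepts are hard even to *evaluate* classically. Gyurik and Dunjko [5] stressed that such results say little about the learning process itself. Molteni, Marshall and Dunjko [10] went beyond evaluation by proving that quantum concepts are hard to identify, for learners with restricted hypotheses and under assumptions about the polynomial hierarchy. To our knowledge, the published polynomial-time speed-ups for classically computable concepts, with classical data and unrestricted hypotheses, all use specific cryptographic problems.

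In this work, we give an exact answer for classical learners with advice. Let $Q(n)$ be the worst-case classical circuit complexity of $\mathsf{PromiseBQP}$. Let $L_{\mathcal F}(n)$ be the classical circuit complexity of learning a family $\mathcal F$ of classically computable concepts. Under a mild closure condition, Theorem 1 states that

$$\mathcal F\text{ contains a class with a quantum speed-up}\iff \min\{Q(n),L_{\mathcal F}(n)\}\text{ is not polynomially bounded.}$$

The two sources of hardness need not be related. The family may be hard for quantum learners too, and the hard instances of $\mathsf{PromiseBQP}$ need not be samplable. One explicit subclass of $\mathcal F$ has a speed-up whenever any subclass does, and its quantum learner outputs a classical hypothesis. For example, if $Q(n)=n^{\omega(1)}$, then either all DNF formulas are classically learnable with advice, or some class of DNF formulas has a quantum speed-up.

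We then settle four related cases.

- For arbitrary concepts in the distribution-free model, the only further source of a speed-up over learners with advice is $\mathsf{BQP/mpoly}\neq\mathsf{P/poly}$ (Theorem 2).
- For circuits under the uniform distribution, when the classical learner also has membership queries, hardness of learning can be replaced by the absence of natural proofs (Theorem 3).
- For worst-case learning, the necessary condition of [1] is also sufficient (Theorem 4).
- For circuits, uniform quantum examples outperform classical ones exactly when circuits are hard to learn from classical examples, again for learners with advice (Theorem 5).

Our construction places in each concept its own description, masked by the answers to quantum computations. Placing a key or an encoded description in the examples is a classical idea [11, 12], also used in [3, 5]. The point here is that a learner must succeed on *every* concept of the class. The class can therefore contain all possible masks, and a minimax argument [13, 14] selects the hard ones after the learner has been fixed. This is why worst-case hardness suffices.

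## 2 Notation

Classical circuits have fan-in two. Their size counts gates and inputs, including random bits, and constants are free. Logarithms are in base two, and $U$ denotes the sequence of uniform distributions. The advice classes are defined as in [1].

We describe quantum circuits without inputs by binary strings, over a fixed universal gate set. Appending zeros to a description does not change the circuit, and the all-zero string describes a circuit that rejects.

**Definition 1.** Let $\Pi(y)=1$ if the circuit described by $y$ accepts with probability at least $2/3$, and let $\Pi(y)=0$ if it accepts with probability at most $1/3$. Otherwise $\Pi(y)$ is undefined. We write $Q(n)$ for the least size of a classical circuit that computes $\Pi$ on all $n$-bit strings where it is defined.

The function $Q$ is non-decreasing and at most $2^{O(n)}$. It is polynomially bounded if and only if $\mathsf{PromiseBQP}\subseteq\mathsf{PromiseP/poly}$.

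**Definition 2.** A *family* $\mathcal F=\{\mathcal F_n\}$ assigns to certain strings $d\in\{0,1\}^n$, called descriptions, functions $f_d:\{0,1\}^n\to\{0,1\}$. The value $f_d(x)$ is computable from $(d,x)$ in classical polynomial time. Appending a zero to $d$ adds a dummy variable, and the zero function belongs to every $\mathcal F_n$.

Using one parameter for the number of variables and the description length loses nothing, since dummy variables can be added. Accordingly, a concept class $\mathcal C=\{\mathcal C_n\}$ is *contained in* $\mathcal F$ if its concepts belong to $\mathcal F$ after adding polynomially many dummy variables. We write $\mathrm{Circ}$ for the family of Boolean circuits. A junta is described by its relevant variables and its truth table, so it has at most $\log n$ relevant variables.

A learner receives a training set $\mathcal T=\{(x_i,c(x_i))\}_i$ and a test point $x$, and predicts $c(x)$. All points are drawn independently from a distribution $D$. The *error* is the overall probability of a wrong prediction. We consider three models $M$:

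- $\mathrm{PAC}$: the error bound must hold for every $D$.
- $\mathrm U$: the distribution is uniform.
- $\mathrm{MQ}$: the distribution is uniform, and a classical learner may also query $c$ before it sees the test point.

**Definition 3.** Let $L^M_{\mathcal C}(n,\epsilon)$ be the least size of a randomized classical circuit with error at most $\epsilon$ on every $c\in\mathcal C_n$ in model $M$.

- $\mathcal C$ is *classically learnable* if $L^M_{\mathcal C}(n,1/m)\le\mathrm{poly}(n,m)$.
- $\mathcal C$ is *quantum learnable* if a uniform quantum algorithm reaches error $1/m$ in time $\mathrm{poly}(n,m)$, using only classical random examples.
- $\mathcal C$ has a *speed-up* if it is quantum learnable but not classically learnable.

For a family we abbreviate $L^M_{\mathcal F}(n)=L^M_{\mathcal F}(n,1/n)$. Setting dummy variables to constants or to random bits gives

$$L^M_{\mathcal F}(n,1/m)\le L^M_{\mathcal F}(r)\qquad\text{for all } r\ge n,m. \tag{1}$$

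Classical learners are thus non-uniform. Our lower bounds apply in particular to uniform learners, whereas our necessity statements use the advice.

**Definition 4.** A family is *closed for* $\mathrm{PAC}$ if, from a description $d$ and a string $h$, one can compute in polynomial time a description of

$$c_{d,h}(x,z)=f_d(x)\wedge\mathbb 1\{z=h\}. \tag{2}$$

It is *closed for* $\mathrm U$ *and* $\mathrm{MQ}$ if the same holds, for strings $h$ whose length is a power of two, for

$$c_{d,h}(x,b,i)=\begin{cases}f_d(x)&\text{if }b=0,\\ h_i&\text{if }b=1.\end{cases} \tag{3}$$

Here the index $i$ is written in binary. Dummy variables are allowed in both cases.

Circuits, formulas, DNF formulas and decision trees are closed for all three models. Two-term DNF formulas and intersections of halfspaces are closed for $\mathrm{PAC}$. Juntas are closed for $\mathrm U$, because (3) adds only $1+\log|h|$ relevant variables.

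## 3 Speed-ups for classically computable concepts

In this section, we prove the main result and give its first consequences.

**Theorem 1.** *Let $\mathcal F$ be a family closed for the model $M$, and let $\Lambda(n)=\min\{Q(n),L^M_{\mathcal F}(n)\}$.*

*(i) For every quantum learnable class $\mathcal C$ contained in $\mathcal F$, there is a polynomial $r=r(n,m)$ such that*

$$L^M_{\mathcal C}(n,1/m)\le\Lambda(r)+r.$$

*(ii) There is a class $\mathcal K$ contained in $\mathcal F$ that is quantum learnable with hypotheses in $\mathcal F$ and satisfies, for some polynomials $p$ and $q$,*

$$L^M_{\mathcal K}\Big(p(n),\frac1{3n}\Big)\ge\frac{\Lambda(n)}{q(n)}.$$

*Consequently, $\mathcal F$ contains a class with a speed-up in $M$ if and only if $\Lambda$ is not polynomially bounded. In that case, $\mathcal K$ is such a class.*

The proof uses two lemmas. The first is the standard minimax argument [13, 14].

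**Lemma 1.** *Let $g$ be a partial Boolean function on $\{0,1\}^n$, and let $\mathcal H$ be a finite set of predictors, possibly randomized or quantum. Suppose that for every distribution on the domain of $g$, some member of $\mathcal H$ is correct with probability at least $1/2+\gamma$. Then there is a list of $O(n/\gamma^2)$ members of $\mathcal H$ such that, on every input in the domain, a random member of the list is correct with probability at least $1/2+\gamma/2$.*

*Proof.* The minimax theorem gives a distribution on $\mathcal H$ that is correct with probability at least $1/2+\gamma$ on each input. Draw the list independently from this distribution. By Hoeffding's inequality, each input violates the conclusion with probability less than $2^{-n}$. A union bound finishes the proof. ∎

If $\mathcal H$ consists of deterministic circuits of size $S$, the majority of the list computes $g$ and has size $O(nS/\gamma^2)$.

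The second lemma turns worst-case hardness into a mask. For $\mathbf y=(y_1,\dots,y_n)$, write $\Pi(\mathbf y)=(\Pi(y_1),\dots,\Pi(y_n))$.

**Lemma 2.** *There is a constant $a$ with the following property. Let $S\ge n$ and $0<\epsilon<1$, and suppose that $Q(n)>an^3S/\epsilon^2$. Then there is a list $Y$ of $O(n^2S\log(2S)/\epsilon^2)$ strings of length $n$ in the domain of $\Pi$ such that every circuit $E$ of size at most $S$ satisfies*

$$\big|\,\mathbb P[E(\mathbf y,\Pi(\mathbf y))=1]-\mathbb P[E(\mathbf y,u)=1]\,\big|\le\epsilon. \tag{4}$$

*Here the $y_j$ are independent uniform entries of $Y$, and $u$ is uniform in $\{0,1\}^n$. The length of $Y$ can be taken to be a power of two.*

*Proof.* Let $\gamma=\epsilon/n$, and let $\mathcal H$ be the set of deterministic circuits of size at most $S+1$. Suppose that for every distribution on the domain, some member of $\mathcal H$ agreed with $\Pi$ with probability at least $1/2+\gamma/2$. Lemma 1 would give $Q(n)=O(nS/\gamma^2)$, which contradicts the hypothesis when $a$ is large. Hence there is a distribution $\mu$ on which every member of $\mathcal H$ has agreement below $1/2+\gamma/2$.

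We have $|\mathcal H|\le2^{O(S\log(2S))}$. By Hoeffding's inequality and a union bound, there is a list $Y$ of $O(S\log(2S)/\gamma^2)$ samples from $\mu$ on which every member of $\mathcal H$ has agreement at most $1/2+\gamma$.

Suppose that (4) fails. Replace the bits $\Pi(y_j)$ by random bits one at a time. At some position $j$, the acceptance probability changes by more than $\gamma$. By averaging, we can fix all the other strings and bits while preserving this change. We obtain a circuit $E'(y,v)$ of size at most $S$ such that, for a uniform bit $v$,

$$\delta=\mathbb P[E'(y,\Pi(y))=1]-\mathbb P[E'(y,v)=1]$$

satisfies $|\delta|>\gamma$.

Following Yao [15], predict $v$ if $E'(y,v)=1$, and $1-v$ otherwise. This prediction equals $\Pi(y)$ with probability $1/2+\delta$. Negate it if $\delta<0$, and fix the better value of $v$. The result is a member of $\mathcal H$ with agreement above $1/2+\gamma$ on $Y$, a contradiction. ∎

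*Proof of Theorem 1.* We first prove (i). Run the quantum learner with error $1/(3m)$. From $(x,\mathcal T)$, a classical circuit can write down the description $y$ of this quantum computation. Let $r(n,m)$ be a polynomial that bounds $m$, the size of this circuit, the length of $y$, and the description length of the concepts of $\mathcal C_n$.

Whenever the quantum learner errs with probability at most $1/3$ on the given pair $(x,\mathcal T)$, we have $\Pi(y)=c(x)$. By Markov's inequality, this condition fails with probability at most $1/m$. Applying an optimal circuit for $\Pi$ therefore gives a classical learner of size at most $Q(r)+r$. By (1), there is also one of size at most $L^M_{\mathcal F}(r)$. This proves (i).

We prove (ii) in three steps.

*The class.* Let $d\in\{0,1\}^n$ be a description. A *hint* is a string $h=(\mathbf y,e)$ with $y_1,\dots,y_n,e\in\{0,1\}^n$, padded with zeros to the next power of two. It is *valid for* $d$ if every $\Pi(y_j)$ is defined and

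$$e=d\oplus\Pi(\mathbf y).$$

Let $c_{d,h}$ be given by (2) or (3), according to the model. Choose a strictly increasing polynomial $p$ such that all these functions belong to $\mathcal F_{p(n)}$, and define

$$\mathcal K_{p(n)}=\{c_{d,h}: h\text{ is valid for }d\}.$$

At all other lengths, $\mathcal K$ contains only the zero function.

*The quantum learner.* Given a valid hint, a quantum computer finds $\Pi(\mathbf y)$ with failure probability at most $1/(2m)$, by repetition and majority vote. It then knows $d$, and it outputs a description of $c_{d,h}$. It remains to find the hint.

In the $\mathrm{PAC}$ model, every positive example contains $h$. The learner draws $2m$ examples and outputs the zero function if none is positive. If the positive points have mass $\pi$, this case contributes error $\pi(1-\pi)^{2m}\le1/(2m)$.

In the other two models, each example reveals any given bit of $h$ with probability $\Omega(n^{-2})$. Thus $O(n^2\log(2nm))$ examples reveal all of $h$, except with probability $1/(2m)$. In every model the total error is at most $1/m$.

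*The classical lower bound.* Let $\epsilon=1/(3n)$. Let $\mathcal A$ be a classical learner for $\mathcal K_{p(n)}$ with error $\epsilon$ and size $S$. For every hint $h$, valid or not, we define a learner $\mathcal A_h$ for $\mathcal F_n$. Given examples of an unknown $f_d$, it runs $\mathcal A$ on $c_{d,h}$ as follows.

- In the $\mathrm{PAC}$ model, it appends $h$ to every training point and to the test point. It sets the dummy variables to zero and keeps the labels.
- In the other models, it appends uniform $b$, $i$ and dummy variables to each training point. When $b=1$, it replaces the label by $h_i$. It answers queries by (3), using its own queries to $f_d$. It extends the test point in the same way, but with $b=0$.

This simulation does not use the string $d$.

Fix $d$ and a distribution allowed by the model, and let $\mathrm{err}(h)$ be the error of $\mathcal A_h$ on $f_d$. If $h$ is valid for $d$, then $c_{d,h}\in\mathcal K$, so

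$$\mathrm{err}(h)\le2\epsilon. \tag{5}$$

The factor two accounts for conditioning on $b=0$.

Now fix the examples of $f_d$, the test point and all random bits. None of these depends on $h$. Replace each query to $f_d$ by a circuit for $f_d$. Whether $\mathcal A_{(\mathbf y,d\oplus u)}$ errs is then decided by a circuit in $(\mathbf y,u)$ of size at most $S'=S\,q_0(n)$. The polynomial $q_0(n)\ge n$ depends only on $\mathcal F$.

If $Q(n)\le an^3S'/\epsilon^2$, then $\Lambda(n)\le S\cdot\mathrm{poly}(n)$ and we are done. Otherwise, take the list $Y$ given by Lemma 2 for size $S'$. This list depends on neither $d$ nor the distribution. Averaging (4) over the fixed choices and using (5), we get

$$\mathbb E_{\mathbf y,u}\,\mathrm{err}(\mathbf y,u)=\mathbb E_{\mathbf y,u}\,\mathrm{err}(\mathbf y,d\oplus u)\le\mathbb E_{\mathbf y}\,\mathrm{err}(\mathbf y,d\oplus\Pi(\mathbf y))+\epsilon\le\frac1n.$$

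Let $\mathcal B$ be the learner that stores $Y$, draws $\mathbf y$ and $u$, and runs $\mathcal A_{(\mathbf y,u)}$. We have shown that $\mathcal B$ learns *all* of $\mathcal F_n$ with error at most $1/n$. Since $S'<Q(n)\le2^{O(n)}$, the list has length at most $S\cdot\mathrm{poly}(n)$, and the same bound holds for the size of $\mathcal B$. Again $\Lambda(n)\le S\cdot\mathrm{poly}(n)$, which proves (ii).

If $\Lambda$ is polynomially bounded, (i) excludes a speed-up. Otherwise, (ii) shows that $\mathcal K$ has one. ∎

The minimum requires both quantities to be large at the same lengths. This holds if one of them is $n^{\omega(1)}$ and the other is not polynomially bounded. We therefore obtain a dichotomy.

**Corollary 1.** *Suppose that $Q(n)=n^{\omega(1)}$. Then every family closed for $M$ is either classically learnable in $M$ or contains a class with a speed-up in $M$.*

For instance, under this hypothesis, if juntas are not classically learnable from uniform examples, then there is a speed-up for a class of functions of $O(\log n)$ variables.

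**Corollary 2.** *Suppose that $\mathsf{PromiseBQP}\not\subseteq\mathsf{PromiseP/poly}$, and that there are one-way functions secure against polynomial-size classical circuits. Then some class of polynomial-size circuits has a speed-up in $\mathrm{MQ}$. In particular, $\mathsf{HeurBPP/samp}(U)\subsetneq\mathsf{HeurBQP/samp}(U)$.*

*Proof.* One-way functions give pseudorandom functions [16, 17], so $L^{\mathrm{MQ}}_{\mathrm{Circ}}(n)=n^{\omega(1)}$. Apply Theorem 1, and then [1, Theorem 6]. ∎

When the form of the hypothesis is prescribed, two standard worst-case assumptions suffice.

**Corollary 3.** *Suppose that $Q(n)=n^{\omega(1)}$ and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Then some class of two-term DNF formulas is quantum $\mathrm{PAC}$ learnable with two-term DNF hypotheses, but is not classically learnable with such hypotheses.*

*Proof.* Take the class $\mathcal K$ for two-term DNF formulas, and suppose that it has a polynomial-size classical learner $\mathcal A$ with such hypotheses. The assumption on $Q$ lets us construct $\mathcal B$ for all large $n$. The hypothesis of $\mathcal B$ is a restriction of that of $\mathcal A$, so it also has at most two terms. The reduction of Pitt and Valiant [18] turns such a learner for all two-term DNF formulas into polynomial-size circuits for $\mathsf{NP}$. ∎

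Two further features of the proof are worth recording.

First, in the $\mathrm{PAC}$ model the quantum computer only has to decode the hints in individual training points. It needs no labels and is not used at prediction time. This is the restricted use of quantum resources studied in [6], where a separation under the uniform distribution is based on an assumption of Diffie–Hellman type.

Second, $Y$ is the only advice that $\mathcal B$ adds to $\mathcal A$. Suppose that a classical polynomial-time algorithm samples instances in the domain of $\Pi$ on which every polynomial-size circuit has negligible advantage. This sampler can replace $Y$. Under that stronger assumption, the dichotomy of Corollary 1 also holds for uniform classical learners.

## 4 Arbitrary concepts, natural proofs and worst-case learning

So far, the concepts have been classically computable. In the distribution-free model this restriction can be removed. The condition $\mathsf{BQP/mpoly}\ne\mathsf{P/poly}$, suggested in [1] for worst-case learning, accounts for all the remaining speed-ups.

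**Theorem 2.** *Some class of Boolean functions has a speed-up in the $\mathrm{PAC}$ model if and only if at least one of the following holds:*

*(i) $\mathsf{BQP/mpoly}\neq\mathsf{P/poly}$;*

*(ii) $\min\{Q(n),L^{\mathrm{PAC}}_{\mathrm{Circ}}(n)\}$ is not polynomially bounded.*

*Proof.* Condition (ii) is sufficient by Theorem 1. The rest of the proof follows Schapire's observation that learnable concepts have short representations [19].

Suppose that $J\in\mathsf{BQP/mpoly}\setminus\mathsf{P/poly}$, with advice strings $a_n$ padded to an increasing polynomial length. Consider the concepts

$$c(x,z)=\mathbb 1\{x\in J\}\wedge\mathbb 1\{z=a_n\}.$$

They are quantum learnable as in Theorem 1, since a positive example reveals $a_n$. Suppose that they were classically learnable. For each distribution, fixing a good training set and good random bits would give a polynomial-size circuit with agreement at least $3/4$. Lemma 1 would then put $J$ in $\mathsf{P/poly}$. Thus (i) is sufficient.

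Conversely, suppose that (i) fails and that $\mathcal C$ has a speed-up. At each length, choose $c_n\in\mathcal C_n$ of maximum circuit complexity. For every distribution, some fixed training set makes the quantum learner predict $c_n$ with probability at least $0.9$. By Lemma 1, there is a list of $O(n)$ training sets such that a random one gives success probability at least $0.7$ on every input.

With this list as advice, the language defined by the $c_n$ lies in $\mathsf{BQP/mpoly}=\mathsf{P/poly}$. By the choice of the $c_n$, the whole class $\mathcal C$ is contained in $\mathrm{Circ}$. Theorem 1 now gives (ii). ∎

Next, we give a condition that does not mention learning. Following Razborov and Rudich [20], a *natural property against size $n$* is a classical circuit on $2^k$ inputs, for some $k$, with two properties. It accepts at least a quarter of all inputs, and it rejects the truth table of every $k$-variable function of circuit size at most $n$. Let $P(n)$ be the least size of such a circuit. The natural proofs barrier asserts that $P$ is superpolynomial.

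**Theorem 3.** *Some class of polynomial-size circuits has a speed-up in the $\mathrm{MQ}$ model if and only if $\min\{Q(n),P(n)\}$ is not polynomially bounded.*

*Proof.* See Appendix A. ∎

Finally, we turn to worst-case learning as defined in [1]. There, both learners are uniform algorithms and must be correct with probability at least $2/3$ on every input. The training distribution is either chosen to suit the learner or fixed in advance. Point functions are unconditionally hard in this model [1, Lemma 2], and accordingly only the quantum assumption remains.

**Theorem 4.**

*(i) Some class is quantum worst-case learnable, but not classically worst-case learnable from any training distribution, if and only if $\mathsf{PromiseBQP}\not\subseteq\mathsf{PromiseP/poly}$.*

*(ii) $\mathsf{BPP/samp}(U)\neq\mathsf{BQP/samp}(U)$ if and only if $\mathsf{PromiseBQP}\neq\mathsf{PromiseBPP}$.*

*Proof.* Let $y,z\in\{0,1\}^n$, with $\Pi(y)$ defined. Consider the concept of the form (3) whose table is $h=(y,z)$, suitably padded, and whose value for $b=0$ is $\Pi(y)\cdot\mathbb 1\{x=z\}$. A quantum learner reads the table from uniform examples and computes $\Pi(y)$. It then knows the concept on every input.

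Suppose that a classical algorithm learns this class from $t=\mathrm{poly}(n)$ examples drawn from some $D$. Given $y$, choose $z$ uniformly and draw the training points from $D$. Label those with $b=1$ by the table and those with $b=0$ by zero. All labels are correct unless some training point has $x=z$, which has probability at most $t2^{-n}$. The prediction at a point with $x=z$ and $b=0$ therefore equals $\Pi(y)$ with probability at least $2/3-t2^{-n}$.

For $D=U$, this is a $\mathsf{PromiseBPP}$ algorithm for $\Pi$. For arbitrary $D$, take the majority of $O(n)$ runs. Then fix the training points and random bits by a union bound over $y$. This gives polynomial-size circuits for $\Pi$. Both assumptions are thus sufficient, where for (ii) we use the equivalence between speed-ups and class separations in [1, Theorem 5].

Necessity in (i) is [1, Theorem 4]. For (ii), suppose that the two promise classes are equal. Reduce the error of a $\mathsf{BQP/samp}(U)$ machine to $1/100$. As in the proof of Theorem 1(i), on each input the value of $\Pi$ on its computation is the correct label, except with probability $3/100$ over the training set. A classical algorithm for $\Pi$ with error $1/100$ then gives a $\mathsf{BPP/samp}(U)$ machine. ∎

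## 5 Quantum training sets and classical training sets

We now let the learner receive copies of the quantum example $2^{-n/2}\sum_x|x\rangle|c(x)\rangle$. Such examples suffice to learn DNF formulas [21], so they give an advantage if that particular problem is hard from classical examples. Chen [22] recently gave an oracle separation between the two kinds of examples for quantum learners. The next theorem identifies the minimal assumption for classes of circuits, against learners with advice.

**Theorem 5.** *Under the uniform distribution, the following are equivalent.*

*(i) Some class of polynomial-size circuits is learnable from quantum examples in uniform polynomial time, but is not learnable from classical examples by polynomial-size quantum circuits.*

*(ii) The family $\mathrm{Circ}$ is not learnable from classical examples by polynomial-size quantum circuits.*

*The equivalence also holds if the learners that receive classical examples are classical circuits in both statements.*

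*Proof.* See Appendix B. ∎

Comparing the last sentence with Theorem 1 shows what quantum data contributes. With classical data, a speed-up for circuits needs both hardness of learning and hardness of $\mathsf{PromiseBQP}$. With quantum data, hardness of learning alone is enough.

## 6 Conclusions

Against classical learners with advice, the two evident obstacles to a quantum speed-up are the only ones. A closed family of classical concepts contains a speed-up unless, at every length, classical circuits can either decide $\mathsf{PromiseBQP}$ or learn the whole family. Number-theoretic structure, average-case hardness of quantum computation and hardness of evaluating the concepts are all unnecessary as assumptions.

The results have two limitations. The class $\mathcal K$ is artificial, and it gives no quantum algorithm for an entire family such as all DNF formulas. Also, apart from Theorem 4, our equivalences concern learners with advice. We have not obtained an unconditional characterization of average-case speed-ups over uniform learners.

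## References

[1] J. Pérez-Guijarro, "On classical advice, sampling advice and complexity assumptions for learning separations," arXiv:2408.13880.

[2] H.-Y. Huang et al., "Power of data in quantum machine learning," *Nature Communications*, 2021.

[3] R. Servedio and S. Gortler, "Equivalences and separations between quantum and classical learnability," *SIAM J. Comput.*, 2004.

[4] Y. Liu, S. Arunachalam and K. Temme, "A rigorous and robust quantum speed-up in supervised machine learning," *Nature Physics*, 2021.

[5] C. Gyurik and V. Dunjko, "Exponential separations between classical and quantum learners," arXiv:2306.16028.

[6] V. Bokov, L. Kohl, S. Schmitt and V. Dunjko, "Machine learning with minimal use of quantum computers: Provable advantages in Learning Under Quantum Privileged Information (LUQPI)," arXiv:2601.22006.

[7] H. Yamasaki, N. Isogai and M. Murao, "Advantage of quantum machine learning from general computational advantages," arXiv:2312.03057.

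[8] R. Molteni, C. Gyurik and V. Dunjko, "Exponential quantum advantages in learning quantum observables from classical data," 2024.

[9] R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko and S. Jerbi, "Provable learning separation for predicting time-evolution of quantum many-body systems," arXiv:2607.06472.

[10] R. Molteni, S. Marshall and V. Dunjko, "Quantum machine learning advantages beyond hardness of evaluation," arXiv:2504.15964.

[11] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, 1994.

[12] S. Decatur, O. Goldreich and D. Ron, "Computational sample complexity," *SIAM J. Comput.*, 1999.

[13] R. Lipton and N. Young, "Simple strategies for large zero-sum games with applications to complexity theory," *STOC*, 1994.

[14] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," *FOCS*, 1995.

[15] A. Yao, "Theory and applications of trapdoor functions," *FOCS*, 1982.

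[16] J. Håstad, R. Impagliazzo, L. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[17] O. Goldreich, S. Goldwasser and S. Micali, "How to construct random functions," *J. ACM*, 1986.

[18] L. Pitt and L. Valiant, "Computational limitations on learning from examples," *J. ACM*, 1988.

[19] R. Schapire, "The strength of weak learnability," *Machine Learning*, 1990.

[20] A. Razborov and S. Rudich, "Natural proofs," *J. Comput. Syst. Sci.*, 1997.

[21] N. Bshouty and J. Jackson, "Learning DNF over the uniform distribution using a quantum example oracle," *COLT*, 1995.

[22] K. Chen, "A quantum/classical example oracle separation for making things up," arXiv:2608.11648.

[23] M. Carmosino, R. Impagliazzo, V. Kabanets and A. Kolokolova, "Learning algorithms from natural proofs," *CCC*, 2016.

[24] I. Oliveira and R. Santhanam, "Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness," arXiv:1611.01190.

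[25] A. Elbaz, H. Lee, R. Servedio and A. Wan, "Separating models of learning from correlated and uncorrelated data," *J. Mach. Learn. Res.*, 2007.

[26] L. Levin, "One-way functions and pseudorandom generators," *Combinatorica*, 1987.

[27] D. Boneh and R. Lipton, "Amplification of weak learning under the uniform distribution," *COLT*, 1993.

## Appendix A: Proof of Theorem 3

Write $L=L^{\mathrm{MQ}}_{\mathrm{Circ}}$. We use the known correspondence between natural properties and learning with queries, one length at a time.

One direction is the theorem of Carmosino, Impagliazzo, Kabanets and Kolokolova [23]. Given a natural property on $2^k$ inputs against size $\mathrm{poly}(n,k,1/\epsilon)$, for a fixed polynomial, their algorithm learns circuits of size $n$ to error $\epsilon$ under the uniform distribution. It uses membership queries, calls the property as a black box, and runs in time $\mathrm{poly}(n,1/\epsilon,2^k)$. Hence there is a constant $c\ge1$ such that, for every $a$, there is $b$ for which

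$$P(n^c)\le n^a\implies L(n)\le n^b \tag{6}$$

for all large $n$.

The converse is also standard [24]. For every $a$ there is $b$ such that, for all large $n$,

$$L(n^2)\le n^a\implies P(n)\le n^b. \tag{7}$$

To see this, take a learner of size $S\le n^a$ and let $k=\lceil\log(100S)\rceil$. Regard a table of $2^k$ bits as a function of the first $k$ of the $n^2$ variables, and run the learner on it.

If the table has a circuit of size $n$, then it has a description of at most $n^2$ bits, so the error is at most $n^{-2}$. For a random table, the entry at the test point is unseen with probability at least $0.99$, so the mean error is at least $0.495$. More than a quarter of all tables therefore give error at least $0.1$.

Estimate the error from $O(2^k)$ runs and accept if the estimate exceeds $0.05$. By Hoeffding's inequality and a union bound over the $2^{2^k}$ tables, one choice of random bits makes all the estimates accurate to $0.01$. This yields a natural property of polynomial size and proves (7).

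Since $Q$ is non-decreasing, (6) and (7) show that $\min\{Q,P\}$ is polynomially bounded if and only if $\min\{Q,L\}$ is. Theorem 1 completes the proof. ∎

## Appendix B: Proof of Theorem 5

Statement (i) implies (ii), because a learner for $\mathrm{Circ}$ learns every class contained in it.

For the converse, we adapt the layered construction that Elbaz, Lee, Servedio and Wan [25] used with pseudorandom functions. We also need the following form of the XOR lemma. Its proof follows Levin [26], and its use in learning goes back to [27].

**Lemma 3.** *Let $g:\{0,1\}^\nu\to\{\pm1\}$. Let $W$ be a procedure with output $\pm1$, which may be quantum and may draw fresh labelled examples of $g$. Suppose that, for uniform inputs,*

$$\mathbb E[W(x_1,\dots,x_k)\,g(x_1)\cdots g(x_k)]\ge\gamma,\qquad\text{where }\gamma(1+\epsilon)^k>1.$$

*Then $g$ can be predicted with error at most $3\epsilon$, using $\mathrm{poly}(k/(\gamma\epsilon))$ labelled examples and runs of $W$, and polynomial additional time.*

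*Proof.* For a labelled prefix $\sigma=(x_1,\dots,x_i)$, let $v(\sigma)$ be the above expectation conditioned on $\sigma$. Then $\mathbb E_x\,v(\sigma,x)=v(\sigma)$. Moreover, $v(\sigma,x)=g(x)u_\sigma(x)$, where $u_\sigma(x)$ can be estimated without the label of $x$. We make all estimates to accuracy $\epsilon\gamma$, and choose the sample sizes so that all sampling steps succeed together with probability at least $1-\epsilon/2$.

Let $\gamma_i=\gamma(1+\epsilon)^i$. Starting from the empty prefix, we maintain $v(\sigma)\ge\gamma_i$. At each step, draw polynomially many labelled points $x$. If one of them has an estimated $v(\sigma,x)$ of at least $(1+2\epsilon)\gamma_i$, append it to $\sigma$. Otherwise stop. Since $v\le1<\gamma_k$, we stop at some $i<k$.

Let $\theta=(1+3\epsilon)\gamma_i$. At most an $\epsilon\gamma$ fraction of the points satisfy $v(\sigma,x)>\theta$, since otherwise we would have found one. On input $x$, output a random sign whose mean is $u_\sigma(x)/\theta$, truncated to $[-1,1]$. Its correlation with $g$ is at least

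$$\frac{\mathbb E_x\min\{v(\sigma,x),\theta\}}{\theta}\ge\frac{\gamma_i-\epsilon\gamma}{(1+3\epsilon)\gamma_i}\ge1-4\epsilon.$$

Using an estimate of $u_\sigma(x)$ loses at most $\epsilon$ more. The error is therefore at most $5\epsilon/2+\epsilon/2=3\epsilon$. ∎

We now assume (ii) and construct the class in (i).

*The class.* A concept is specified by circuit descriptions $d_1,\dots,d_n\in\{0,1\}^n$, and we set $d_0=0^n$. Its input is $(w,b,j,x)$, where $w,x\in\{0,1\}^n$, $b$ is a bit, and $j$ is an index of $\lceil\log n\rceil$ bits. The input lies in *layer* $i$ if the first one of $w$ is at position $i$, so layer $i$ has mass $2^{-i}$. On that layer,

$$c(w,b,j,x)=f_{d_i}(x)\oplus\big(b\cdot d_{i-1}[j]\big). \tag{8}$$

Bits with an index out of range are zero, and $c=0$ when $w=0^n$. These concepts have polynomial-size circuits.

*Learning from quantum examples.* Measure $w$, $j$ and $x$ in a quantum example. The remaining two qubits are in the state $(|0,c_0\rangle+|1,c_1\rangle)/\sqrt2$, where $c_b=c(w,b,j,x)$. Apply a Hadamard gate to both and measure them. With probability $1/2$ the second outcome is one, and in that case the first is $c_0\oplus c_1=d_{i-1}[j]$.

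For error $1/m$, let $s=\lceil\log(2m)\rceil$. If $s<n$, then $\mathrm{poly}(n,m)$ examples reveal $d_1,\dots,d_s$, except with probability $1/(2m)$. These strings determine $c$ outside a set of mass $2^{-s}\le1/(2m)$. If $s\ge n$, the domain has size $\mathrm{poly}(m)$, and the learner collects the whole truth table.

*Hardness from classical examples.* Suppose that a circuit $\mathcal A$ of size $S=\mathrm{poly}(n)$ learns the class from classical examples with error $1/10$. Let $\ell=\lceil\log(100S)\rceil$, which is at most $n$ for large $n$.

For a prefix $(d_1,\dots,d_i)$, consider the following experiment. Draw uniform training points and a uniform test point from layer 1. Label the points in layers $1,\dots,i$ by (8), and give all other points independent random labels. Let $e(d_1,\dots,d_i)$ be the probability that $\mathcal A$ mispredicts the label of the test point.

For the empty prefix, $e=1/2$. For every prefix of length $\ell$, we have $e\le1/5+S2^{-\ell}\le0.21$, because the experiment differs from a real run only if a training point lies outside the first $\ell$ layers.

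Starting from the empty prefix, append a description whenever one exists that decreases $e$ by less than $1/(4\ell)$. This cannot continue for $\ell$ steps, since $e$ would remain above $1/4$. Hence there is a prefix of length $i<\ell$ such that

$$e(d_1,\dots,d_i,d)\le e(d_1,\dots,d_i)-\frac1{4\ell}\qquad\text{for every description }d. \tag{9}$$

With this prefix as advice, define a test on $S+1$ pairs $(x_t,\lambda_t)$. It runs the experiment with the $x_t$ as the $x$-parts of the points, using the last pair for the test point. However, it labels each point in layer $i+1$ by $\lambda_t\oplus(b\cdot d_i[j])$. It accepts if $\mathcal A$ predicts correctly.

If the $\lambda_t$ are random bits, the test accepts with probability $1-e(d_1,\dots,d_i)$. If $\lambda_t=f_d(x_t)$ for all $t$, it accepts with probability $1-e(d_1,\dots,d_i,d)$. By (9), the gap is at least $1/(4\ell)$ for every $d$.

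To predict $f_d(x)$, choose a uniform position $t$. Put correctly labelled examples before it and randomly labelled points after it. At position $t$, put $x$ with a random label $\lambda$. Output $\lambda$ if the test accepts, and $1-\lambda$ otherwise. By the hybrid argument of Lemma 2, this is correct with probability at least

$$\frac12+\frac1{4\ell(S+1)}$$

for every $f_d\in\mathrm{Circ}_n$.

Finally, let $g\in\mathrm{Circ}_\nu$. The XOR of $k=\nu^2$ copies of $g$ on disjoint variables belongs to $\mathrm{Circ}_n$ for some $n=\mathrm{poly}(\nu)$, and its labelled examples can be formed from those of $g$. The predictor above has correlation at least $\gamma=1/\mathrm{poly}(\nu)$ with this XOR. For $\epsilon=1/(3\nu)$ and large $\nu$, we have $\gamma(1+\epsilon)^k>1$. Lemma 3 then gives a polynomial-size learner for $\mathrm{Circ}_\nu$ with error $1/\nu$, contradicting (ii).

Apart from its calls to $\mathcal A$, the reduction is classical. The same proof therefore applies to classical circuits. ∎
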